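# The Reach of FalOTS: A Sharp Imbalance Threshold and a Square-Root Barrier for Orthogonal Target-Aware SAM

Claude

*Autonomous unpublished manuscript*

## Abstract

FalOTS treats class imbalance by adding a normalized, orthogonal, target-aware direction to the perturbation of sharpness-aware minimization (SAM), while its descent loss stays unweighted. We ask whether any radius makes it converge to the minimizer of the target risk. For high-dimensional least-squares classification, the answer depends on the angle between the unweighted and the weighted residual at that minimizer. Below 45°, and under an explicit stability condition, a radius given in closed form makes the target a local attractor. Above 45°, no radius works. The balanced solution is therefore always attainable at imbalance ratios $\gamma<3+2\sqrt2$, and this constant is sharp. With two classes and large $\gamma$, the attainable reweighting is of order $\sqrt\gamma$, although balancing requires $\gamma$. We also prove a square-root barrier for arbitrary unit-norm features, batch sizes and radii, with a version for the logistic loss. Finally, recalibrating the length of the orthogonal term gives global convergence to a vanishing neighborhood of the least-squares target at any imbalance ratio.

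## 1 Introduction

In federated active learning, the class prior of the labeled data can be far from the prior used for evaluation. The usual remedy is to reweight the loss. FalOTS (Anonymous, 2026) instead uses the class weights only to tilt the ascent step of SAM (Foret et al., 2021). It keeps SAM's direction and adds an orthogonal direction of equal length, so the tilt is 45° whenever both directions are nonzero.

The existing analysis gives a condition under which one step lowers the target risk relative to SAM. It also bounds the empirical gradient, using only the norm of the perturbation. Neither result identifies where training ends. Our question is **which class priors FalOTS can fit when its radius is free, and whether the target prior is among them.**

Our contributions are as follows:

1. We identify the mean update of FalOTS in high dimension. It is a reweighted gradient whose weights are affine in the *z-scores* of the supplied class weights (Sec. 3).
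2. We prove a threshold for the actual same-batch stochastic iterates. For equally hard classes, it lies at $\chi^2(\pi_{\rm tgt}\|\pi_{\rm emp})=1$ (Secs. 4.1 and 5).
3. We prove a barrier for every orthogonal correction of bounded relative length. When two classes overlap, long-run minority recall is $O(\gamma^{-1/2})$, uniformly in the radius (Sec. 4.2).
4. We give a calibrated correction that reaches the target from every initialization, while keeping SAM's component and the unweighted descent loss (Secs. 3.3 and 4.3).

## 2 Revisiting Target-Aware SAM

### 2.1 Preliminaries

**Data and model.** Fix an acquisition phase with labeled-data law $P_{\rm emp}$ and class prior $\pi_{\rm emp}$. The target law has the same class-conditionals and prior $\pi_{\rm tgt}$. Both priors are positive. Put
$$w(y)=\pi_{\rm tgt}(y)/\pi_{\rm emp}(y),\qquad \Gamma=w_{\max}/w_{\min}.$$
For a uniform target, $\Gamma$ is the imbalance ratio $\gamma$.

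The model is $f_\theta(x)=\theta\varphi(x)$, where $\varphi(x)\in\mathbb R^P$ is a unit vector. Let $\mathcal V$ be the space of these functions. Labels are coded by vectors $Y=Y(y)$ of norm at most one, and the loss is $\frac12|f_\theta-Y|^2$ unless stated otherwise. We write $|\cdot|$ and a dot for the Euclidean or Frobenius norm and inner product. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for those of $L^2(P_{\rm emp})$.

The residual is $r=f_\theta-Y$. Let $f_{\rm emp}$ minimize the unweighted risk $L$, and let $f_{\rm tgt}$ minimize the target risk. With $r_*=f_{\rm tgt}-Y$, optimality means $wr_*\perp\mathcal V$.

**FalOTS.** Each step draws a fresh batch $\mathcal B$ of $m$ independent examples. Let $g$ and $g_{\rm tgt}$ be its unweighted and self-normalized weighted gradients. Set
$$\hat g=g/|g|,\qquad v=g_{\rm tgt}-(g_{\rm tgt}\cdot\hat g)\hat g,\qquad u=v/|v|,$$
with $0/0=0$. The update is
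$$\epsilon=\rho(\hat g+\lambda u),\qquad \tilde g=\nabla L_{\mathcal B}(\theta_k+\epsilon),\qquad \theta_{k+1}=\theta_k-\eta_k\tilde g. \tag{1}$$
FalOTS has $\lambda=1$, and we allow any $\lambda>0$. The initialization and step sizes are deterministic, with $0<\eta_k\le1/4$, $\sum\eta_k=\infty$ and $\sum\eta_k^2\le1$.

### 2.2 Limitations of a Fixed Tilt

Give each example a mass proportional to its squared residual. Under this distribution, the mean, standard deviation and coefficient of variation of $w$ are
$$\mu(r)=\frac{\langle r,wr\rangle}{\|r\|^2},\qquad \sigma(r)=\frac{\|(w-\mu(r))r\|}{\|r\|},\qquad \chi(r)=\frac{\sigma(r)}{\mu(r)}.$$
Thus $\chi(r)$ is the tangent of the angle between $r$ and $wr$. Since $\sigma^2\le(w_{\max}-\mu)(\mu-w_{\min})$, maximizing over $\mu$ gives Kantorovich's inequality,
$$\chi(r)\le\frac{\Gamma-1}{2\sqrt\Gamma}. \tag{2}$$

**Motivation.** To stop at the target, the perturbation should turn $r_*$ into a multiple of $wr_*$. The perturbation is tilted by $\arctan\lambda$, whatever its radius. This suggests comparing $\chi_*:=\chi(r_*)$ with $\lambda$.

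## 3 Methodology

All proofs appear in Appx. A.

### 3.1 The Target Enters Through a Ray

**Proposition 1 (Ray invariance).** *Replacing $\pi_{\rm tgt}$ by any positive prior $\pi_{\rm emp}+t(\pi_{\rm tgt}-\pi_{\rm emp})$ with $t>0$ leaves every iterate of Eq. 1 unchanged.*

The algorithm sees the direction of the target prior but not its distance. For example, the "Partial uniform" and "Uniform" variants in Table 13 of Anonymous (2026) coincide in exact arithmetic. Our threshold can accordingly be applied to each prior on this ray.

### 3.2 The Mean Update in High Dimension

**Assumption 1 (Regularity).** For some $K\ge\max\{1,\lambda\}$:

- the eigenvalues of $\mathbb E[\varphi\varphi^\top]$ lie in $[1/(KP),K/P]$;
- $\|f\|_{L^4}\le K\|f\|$ for all $f\in\mathcal V$;
- $1/K\le w\le K$ and $\|f_{\rm tgt}-f_{\rm emp}\|\ge1/K$.

Below, $c,C>0$ depend only on $K$ and may change between occurrences. Put
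$$\delta=m^{-1/2}+(m/P)^{1/2},\qquad \varrho=\rho/\sqrt m.$$

A basic example is a **padded problem**. Take fixed unit features $\varphi_0\in\mathbb R^d$ with nonsingular second moment and $f_{\rm tgt}\ne f_{\rm emp}$. Set $\varphi=P^{-1/2}(\sqrt d\,\varphi_0,\zeta)$, where $\zeta$ consists of $P-d$ independent uniform signs, independent of the data. Padding changes no weighted minimizer, and Assumption 1 holds with $K$ independent of $P$.

**Proposition 2 (Reweighting by z-scores).** *Let $z=(w-\mu(r))/\sigma(r)$ and*
$$F(r)=\Big(1+\frac{\varrho}{\|r\|}(1+\lambda z)\Big)r. \tag{3}$$
*Under Assumption 1, suppose $\delta\le1$ and $\|f_\theta-f_{\rm tgt}\|\le c$. Then, for every $\rho\ge0$ and every parameter direction $\vartheta$,*
$$\big|\mathbb E[\vartheta\cdot\tilde g]-\langle f_\vartheta,F(r)\rangle\big|\le C\varrho\delta\|f_\vartheta\|.$$

A class with z-score below $-1/\lambda$ has its residual reduced by the ascent step. The effective weights in Eq. 3 have coefficient of variation $\lambda\varrho/(\|r\|+\varrho)$, which is less than $\lambda$ at every radius.

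### 3.3 Calibrating the Perturbation

Normalizing $v$ discards the angle between the two gradients. The following rule restores it:
$$\epsilon_{\rm cal}=\rho\hat g+(\rho+m|g|)\,\tau u,\qquad \tau=\min\Big\{\Gamma,\frac{|v|}{g_{\rm tgt}\cdot\hat g}\Big\}. \tag{4}$$
We set $\tau=0$ if the denominator is not positive. The rule uses the same three gradient evaluations as FalOTS.

## 4 Long-Run Analysis

### 4.1 A Threshold for Reaching the Target

Our stability condition is:

**(S)** Either $w$ takes two values, or $(\sqrt{w_{\max}}-\sqrt{w_{\min}})^2\le4\mu(r_*)(1+\chi_*^2)$.

It covers every binary problem. Since $\mu\ge w_{\min}$, it also holds whenever $\Gamma\le9$.

**Theorem 3 (Attainability threshold).** *Under Assumption 1, the following hold for $\delta\le c$.*

*(a) Suppose $\chi_*\le\lambda-1/K$ and (S) holds. Choose*
$$\rho=\sqrt m\,\|r_*\|\,\frac{\chi_*}{\lambda-\chi_*}. \tag{5}$$
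*With probability at least $1-C(\|f_{\theta_0}-f_{\rm tgt}\|^2+\delta^2)$,*
$$\limsup_k\|f_{\theta_k}-f_{\rm tgt}\|\le C\delta.$$

*(b) Suppose $\chi_*\ge\lambda+1/K$. For every radius and every initialization, almost surely,*
$$\limsup_k\|f_{\theta_k}-f_{\rm tgt}\|\ge c.$$

The constant in (b) does not depend on the radius. For a padded problem, we call $f_{\rm tgt}$ **attainable** if (a) applies for all sufficiently small $\delta$, and **unattainable** if (b) does.

### 4.2 A Barrier for Arbitrary Features

We now drop Assumption 1. Let $Y=y\in\{0,1\}$, with minority probability $\pi=1/(1+\gamma)$. The score is $p_\theta=f_\theta$ for the squared loss and $p_\theta=(1+e^{-f_\theta})^{-1}$ for the logistic loss. Define
$$q(\theta)=\mathbb E\min\{(p_\theta-y)^2,1\},\qquad {\rm Av}[X]=\limsup_n\frac{\sum_{k<n}\eta_k\,\mathbb EX_k}{\sum_{k<n}\eta_k}.$$

**Theorem 4 (Square-root barrier).** *Fix $m\ge1$, $\rho>0$ and $\Lambda\ge1$. Let the perturbation be any measurable function of the past and the current batch satisfying*
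$$\epsilon\cdot g\ge\rho|g|,\qquad |\epsilon|\le\Lambda\rho. \tag{6}$$

*(a) For the squared loss, ${\rm Av}[\sqrt q]\le7\Lambda\sqrt\pi$.*

*(b) For the logistic loss, suppose $\mathcal V$ contains the constants. Then*
$${\rm Av}[\sqrt q]\le13\Lambda\sqrt{\kappa\pi},\qquad \kappa=\min\{1+m\pi,\ \mathbb E\|G\|_{\rm op}\},$$
*where $G=(\varphi_i\cdot\varphi_j)_{i,j\le m}$ is the batch Gram matrix.*

FalOTS satisfies Eq. 6 with $\Lambda=\sqrt2$, whatever weights it receives.

The bound is an obstruction because recognizing an overlapping minority requires errors on the majority. Suppose the class-conditionals satisfy $R:=\mathbb E_{Q_0}(dQ_1/dQ_0)^2<\infty$. Since $Q_0(p_\theta\ge\frac12)\le4q/(1-\pi)$, Cauchy–Schwarz and part (a) give
$${\rm Av}\big[Q_1(p_\theta\ge\tfrac12)\big]\le14\Lambda\sqrt{R/\gamma}.$$
For the logistic loss, the bound is $26\Lambda\sqrt{\kappa R/\gamma}$. With $R$, $\Lambda$ and $\kappa$ bounded, long-run balanced accuracy is thus at most $\frac12+O(\gamma^{-1/2})$, however the radius is tuned.

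### 4.3 Removing the Barrier

**Theorem 5 (Global convergence after calibration).** *Under Assumption 1, let $\delta\le c$ and use $\epsilon_{\rm cal}$ in Eq. 1. For every $\rho\ge0$ and every initialization, almost surely,*
$$\limsup_k\|f_{\theta_k}-f_{\rm tgt}\|\le C\delta.$$

Neither (S) nor $\chi_*<1$ is needed. In this model, an ascent step can correct the whole prior mismatch once its tilt is allowed to adapt.

## 5 Consequences for Class Imbalance

**Corollary 6 (Critical imbalance).** *Consider a padded problem with $\lambda=1$.*

1. *If $\Gamma<3+2\sqrt2$, the target is attainable, for any number of classes.*
2. *If $\mathbb E[|r_*|^2\mid y]$ is the same for all classes, then $\chi_*^2=\chi^2(\pi_{\rm tgt}\|\pi_{\rm emp})$. With two such classes and a uniform target, the target is unattainable for every $\gamma>3+2\sqrt2$.*

In part 2, the threshold says that the importance weights must retain more than half of the effective sample size of Kong et al. (1994). For exponentially decaying class sizes with $\gamma=20$, the divergence is about $1.32$ with 10 classes and $1.04$ with 100.

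For two classes, all weight ratios $W=w(1)/w(0)>1$ define the same algorithm, by Proposition 1. The next result determines which of the corresponding minimizers it can fit.

**Corollary 7 (Half of the log-imbalance).** *Take $Y=y\in\{0,1\}$ and fix the class-conditionals of $\varphi_0$. Suppose $H_0=\mathbb E[\varphi_0\varphi_0^\top\mid y=0]$ is nonsingular and $\bar\varphi=\mathbb E[\varphi_0\mid y=1]\neq0$. Put $D=\bar\varphi^\top H_0^{-1}\bar\varphi$. For fixed $\lambda$, fixed $\alpha\in(0,1)$ and all large $\gamma$, the $W$-weighted minimizer of the padded problem is*

- *attainable if $1<W\le(1-\alpha)\lambda\sqrt{\gamma/D}$;*
- *unattainable if $(1+\alpha)\lambda\sqrt{\gamma/D}\le W\le\gamma$.*

**Sharpness of the barrier.** Let the features be independent of the label, with constants in $\mathcal V$. Each weighted minimizer with $W>1$ is a constant $p\in(\pi,1)$, and direct calculation gives
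$$\chi_*=\frac{p-\pi}{\sqrt{\pi(1-\pi)}},\qquad q=\pi(1-\pi)(1+\chi_*^2).$$
For $\lambda\le\sqrt\gamma$, we may take $\chi_*$ arbitrarily close to $\lambda$. Theorem 3(a) then gives runs whose ${\rm Av}[\sqrt q]$ approaches $\Lambda\sqrt{\pi(1-\pi)}$, where $\Lambda^2=1+\lambda^2$. Hence Theorem 4(a) is tight up to an absolute constant.

## 6 Related Work

**SAM under class imbalance.** Rangwani et al. (2022) use SAM to escape saddles of tail-class losses. ImbSAM (Zhou et al., 2023) and Focal-SAM (Li et al., 2025) control sharpness class by class. Class-dependent perturbations of logits (Li et al., 2022) or inputs (Zhang et al., 2026) can shift a classifier toward balance when their sizes are chosen separately for each class. FalOTS ties those sizes together through normalization, and we determine the resulting limit.

**Dynamics and implicit reweighting.** The view of SAM as implicit example reweighting is developed by Springer et al. (2024) and Baek et al. (2024). Proposition 2 follows this view and identifies the weights for an orthogonal correction. Behdin & Mazumder (2023) solve the least-squares dynamics of unnormalized SAM. Si & Yun (2023) show that stochastic SAM has an unavoidable $O(\rho^2)$ error term in general, and Anonymous (2026) proves an upper bound of that order for FalOTS. Those bounds weaken as $\rho$ grows, whereas Theorems 3(b) and 4 are uniform in $\rho$. The gradient-monotonicity step in our logistic proof is standard in convex SAM analyses.

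## 7 Conclusion

In high-dimensional least squares, the target prior gives FalOTS a direction, and its fixed 45° tilt limits how far the radius can take it in that direction. This suffices to balance every problem with $\gamma<3+2\sqrt2$. Under severe binary imbalance, it corrects asymptotically half of the log-imbalance. Adapting the tilt removes the limit.

# Appendix

## A Complete Proofs

We use two published results.

- **Robbins & Siegmund (1971).** Let $U_k,V_k\ge0$ be adapted, with $\mathbb E_kU_{k+1}\le(1+\alpha_k)U_k-V_k+\alpha_k$ for summable constants $\alpha_k\ge0$. Then almost surely $U_k$ converges and $\sum V_k<\infty$.
- **Latała & Oleszkiewicz (1994).** For Euclidean vectors $x_i$ and independent uniform signs $\zeta_i$, we have $\mathbb E|\sum\zeta_ix_i|\ge(\frac12\sum|x_i|^2)^{1/2}$.

### A.1 Proof of Proposition 1

The new weights are $1-t+tw$. The new weighted gradient is therefore a positive multiple of $g_{\rm tgt}$ plus a multiple of $g$. Projection removes the second term, and normalization removes the positive factor. ∎

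### A.2 Proof of Proposition 2

**Basic bounds.** Since $0\in\mathcal V$ and $\mathbb Ew=1$, we have $\langle r_*,wr_*\rangle\le1$, so $\|r_*\|\le\sqrt K$. The function $h^\circ=f_{\rm tgt}-f_{\rm emp}$ is the orthogonal projection onto $\mathcal V$ of both $r_*$ and $(1-w/\mu(r_*))r_*$. Hence $\|r_*\|\ge1/K$ and $\chi_*\ge K^{-3/2}$. By optimality of $r_*$ and Assumption 1, every residual satisfies
$$\|r\|\ge\|r_*\|/K\ge c,\qquad \|r\|_{L^4}\le K(\|r\|+1)+1\le C\|r\|. \tag{7}$$

Put $a=r/\|r\|$ and $b=za$. These are orthonormal, and $F(r)=r+\varrho(a+\lambda b)$. They are built from multiplication by $w$ and the quadratic forms $\langle r,w^jr\rangle$ for $j=0,1,2$. On an $L^2$ ball of radius $c$ about $r_*$, we therefore have $\sigma(r)\ge c$, and the first two derivatives of $a$ and $b$ are bounded by $C$.

**The batch map.** For a function $a(x,y)$, define $Ta=m^{-1/2}\sum_i a_i\varphi_i^\top$. For arbitrary $a,b\in L^2$,
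$$Ta\cdot Tb=\frac1m\sum_i a_i\cdot b_i+\frac1m\sum_{i\ne j}Z_{ij},\qquad Z_{ij}=(a_i\cdot b_j)(\varphi_i\cdot\varphi_j).$$
We have $\mathbb EZ_{12}=\mathbb E[a\varphi^\top]\cdot\mathbb E[b\varphi^\top]$ and
$$|\mathbb E[a\varphi^\top]|=\sup_{|\vartheta|=1}\langle a,f_\vartheta\rangle\le\sqrt{K/P}\,\|a\|.$$
Thus
$$|\mathbb E[Ta\cdot Tb]-\langle a,b\rangle|\le K\delta^2\|a\|\|b\|. \tag{8}$$

Suppose also that $\|a\|_{L^4},\|b\|_{L^4}\le C$. The diagonal average then has variance at most $C/m$. Conditioning on $\varphi_2$ gives $\mathbb E(\varphi_1\cdot\varphi_2)^4\le C/P^2$, so $\mathbb EZ_{12}^2\le C/P$ by Cauchy–Schwarz. Each $Z_{ij}$ shares an index with at most $4m$ terms, so the off-diagonal part has variance at most $Cm/P$. Hence
$$\mathbb E(Ta\cdot Tb-\langle a,b\rangle)^2\le C\delta^2. \tag{9}$$

**The update.** Return to $a=r/\|r\|$ and $b=za$. The gradients $g$ and $g_{\rm tgt}$ are positive multiples of $Ta$ and $\mu Ta+\sigma Tb$. So $(\hat g,u)$ is the Gram–Schmidt orthonormalization of $(Ta,Tb)$.

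Let $\xi$ be the operator-norm distance between the Gram matrix of $(Ta,Tb)$ and the identity. Then
$$|\hat g+\lambda u-T(a+\lambda b)|\le C\xi.$$
For $\xi\le1/2$, this holds because the Gram–Schmidt coefficients are smooth in the Gram matrix. For $\xi>1/2$, the left side is at most $C\sqrt{1+\xi}$. By Eq. 9, $\mathbb E\xi^2\le C\delta^2$.

For $h=f_\vartheta$, the squared loss gives the exact identity
$$\vartheta\cdot\tilde g=\vartheta\cdot g+m^{-1/2}\,Th\cdot\epsilon. \tag{10}$$
Here $\mathbb E[\vartheta\cdot g]=\langle h,r\rangle$, and $\mathbb E|Th|^2\le C\|h\|^2$ by Eq. 8. Replacing $m^{-1/2}\epsilon$ by $\varrho T(a+\lambda b)$ changes the expectation by at most $C\varrho\delta\|h\|$. Eq. 8 completes the proof. ∎

### A.3 Proof of Theorem 3(a)

In Steps 1–3, evaluate $a,b,z,\mu,\chi$ at $r_*$. Put
$$\omega=w/\mu=1+\chi z,\qquad s=\frac{\varrho}{\|r_*\|}=\frac{\chi}{\lambda-\chi},\qquad \beta=\frac1{1+s}.$$
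Then $s\le C$, $\beta\ge c$ and $s\lambda=(1+s)\chi$.

**Step 1: equilibrium.** Eq. 3 gives $F(r_*)=(1+s)\omega r_*$, which is orthogonal to $\mathcal V$.

**Step 2: linearization.** Using $D\mu[h]=2\sigma\langle b,h\rangle/\|r_*\|$, differentiation gives
$$\|r_*\|Da[h]=h-\langle a,h\rangle a,\qquad \|r_*\|Db[h]=zh-2\langle b,h\rangle a-\langle z^2a,h\rangle b.$$
Take $h\in\mathcal V$ and put $A=\langle a,h\rangle$. Since $\langle\omega a,h\rangle=0$, we have $\langle b,h\rangle=-A/\chi$. Writing $\langle h_1,h_2\rangle_\omega=\langle h_1,\omega h_2\rangle$, we obtain
$$J(h):=\frac{\langle h,DF(r_*)h\rangle}{1+s}=\|h\|_\omega^2+(1+\beta)A^2+A\langle z^2a,h\rangle. \tag{11}$$

**Step 3: positivity.** Let $n=(1/\omega-1)a$. Since $\langle a,\omega a\rangle=1$ and $\langle a,\omega^2a\rangle=1+\chi^2$,
$$\langle n,a\rangle_\omega=0,\quad \langle n,h\rangle_\omega=A,\quad \langle n,\omega a\rangle_\omega=-\chi^2,\quad \|n\|_\omega^2\ge\chi^2/\omega_{\max}\ge c.$$
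Write $h=An/\|n\|_\omega^2+h'$. Then $h'$ is $\omega$-orthogonal to $a$ and $n$, hence also to $a/\omega$. Expanding $\chi^2z^2=(\omega-1)^2$ gives
$$\chi^2\langle z^2a,h\rangle=A+\langle\omega a,h\rangle_\omega=A-\frac{\chi^2A}{\|n\|_\omega^2}+\langle\omega a,h'\rangle_\omega.$$
On substitution into Eq. 11, the terms $A^2/\|n\|_\omega^2$ cancel:
$$J(h)=\|h'\|_\omega^2+(1+\beta+\chi^{-2})A^2+\chi^{-2}A\langle\omega a,h'\rangle_\omega.$$

In the last inner product, we may replace $\omega a$ by $(\omega-t_1)(\omega-t_2)a/\omega$ for any real $t_1,t_2$. If $w$ takes two values, this makes the product zero. Otherwise choose $t_1=1$ and $t_2=\sqrt{\omega_{\max}\omega_{\min}}$. By (S),
$$|\omega-t_2|/\sqrt\omega\le\sqrt{\omega_{\max}}-\sqrt{\omega_{\min}}\le2\sqrt{1+\chi^2}.$$
In both cases $|\langle\omega a,h'\rangle_\omega|\le2\chi\sqrt{1+\chi^2}\,\|h'\|_\omega$. Therefore
$$J(h)\ge\big(\|h'\|_\omega-\sqrt{1+\chi^{-2}}\,|A|\big)^2+\beta A^2\ge c\|h\|^2.$$
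For $h=f_\theta-f_{\rm tgt}$ with $\|h\|\le c$, Taylor's theorem and Proposition 2 now give
$$\mathbb E[(\theta-\theta_{\rm tgt})\cdot\tilde g]\ge c\|h\|^2-C\delta\|h\|. \tag{12}$$

**Step 4: the stochastic iterates.** Let $d(\theta)=|\theta-\theta_{\rm tgt}|/\sqrt P$, which is within a factor $\sqrt K$ of $\|h\|$. Choose $d_0=C\delta$ and $d_1=c$ so that the left side of Eq. 12 is at least $cd^2$ for $d\in[d_0,d_1]$. For small $\delta$, we have $d_1\ge2d_0$.

Let $U=(d-d_0)_+^2$. This is $1/P$ times the squared distance to a ball, so its gradient
$$\nabla U=\tfrac2P(1-d_0/d)_+(\theta-\theta_{\rm tgt})$$
is $2/P$-Lipschitz. While $d(\theta_k)\le d_1$, it follows that
$$\mathbb E_kU_{k+1}\le U_k-\frac{c\eta_k}{P}U_k+\frac{\eta_k^2}{P}\mathbb E_k|\tilde g|^2. \tag{13}$$
In this region $\mathbb E_k|\tilde g|^2\le2\|r\|^2+2(1+\lambda^2)\rho^2\le Cm$. The last term of Eq. 13 is thus at most $C\delta^2\eta_k^2$.

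Stop the process when $d$ first exceeds $d_1$. The stopped $U_k$, plus $C\delta^2\sum_{j\ge k}\eta_j^2$, is a nonnegative supermartingale. By the maximal inequality, the probability of ever stopping is at most $C(U_0+\delta^2)$. If the process never stops, Robbins–Siegmund shows that $U_k$ converges and $\sum\eta_kU_k<\infty$. Hence $U_k\to0$. ∎

### A.4 Proof of Theorem 3(b)

Let $h^\circ=f_{\rm tgt}-f_{\rm emp}=f_{\vartheta}$. At $r_*$,
$$\langle h^\circ,r_*\rangle=\|h^\circ\|^2,\qquad \langle h^\circ,a+\lambda b\rangle=\Big(1-\frac\lambda{\chi_*}\Big)\frac{\|h^\circ\|^2}{\|r_*\|}.$$
Both quantities are at least $c$, and neither involves $\rho$. By the derivative bounds and Proposition 2, there is $c_0>0$, depending only on $K$, such that for small $\delta$,
$$\mathbb E[\vartheta\cdot\tilde g]\ge c(1+\varrho)\quad\text{on }\mathcal N=\{\theta:\|f_\theta-f_{\rm tgt}\|\le c_0\}.$$
The martingale
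$$\sum_k\eta_k\mathbf 1_{\{\theta_k\in\mathcal N\}}\,\vartheta\cdot(\tilde g_k-\mathbb E_k\tilde g_k)$$
is bounded in $L^2$, so it converges almost surely. If the iterates eventually stayed in $\mathcal N$, we would have $\vartheta\cdot\theta_k\to-\infty$. This is impossible because $\mathcal N$ is bounded. ∎

### A.5 Proof of Theorem 4

Put $S(\theta)=\mathbb E|\nabla L_{\mathcal B}(\theta)|$, $\psi(q)=q/\sqrt{1+mq}$ and $t_n=\sum_{k<n}\eta_k$.

**A lower bound on the batch gradient.** For either loss,
$$\psi(q(\theta))\le3\sqrt2\,S(\theta). \tag{14}$$
To see this, let $X_i=(p_\theta(x_i)-y_i)\varphi_i$. For an index set $I$, Jensen's inequality gives
$$\mathbb E\Big|\sum_{i\in I}X_i+(m-|I|)\,\mathbb EX_1\Big|\le mS,\qquad |\mathbb EX_1|\le S.$$
Thus $\mathbb E|\sum_{i\in I}X_i|\le(2m-|I|)S$. Applying this to $I$ and its complement gives $\mathbb E|\sum\zeta_iX_i|\le3mS$.

Let $N=\sum_i\min\{|X_i|^2,1\}$. The Latała–Oleszkiewicz inequality yields $\mathbb E\sqrt N\le3\sqrt2\,mS$. Also, $\mathbb EN=mq$ and $\mathbb EN^2\le mq(1+mq)$. For $q>0$, Hölder's inequality gives
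$$\mathbb E\sqrt N\ge(\mathbb EN)^{3/2}(\mathbb EN^2)^{-1/2}\ge m\psi(q),$$
which proves Eq. 14.

We also use two elementary facts, the second because $\psi(q)/\sqrt q$ is increasing:
$$\nu:=\min\{\pi,\sqrt{\pi/m}\}\le\sqrt2\,\psi(\pi),\qquad \sqrt{q/\pi}\le1+\psi(q)/\psi(\pi). \tag{15}$$

**Part (a).** Fix a comparator $\theta^\circ$, and let $g^\circ=\nabla L_{\mathcal B}(\theta^\circ)$. The batch Hessian is constant and symmetric. Convexity and Eq. 6 therefore give
$$\begin{aligned}(\theta-\theta^\circ)\cdot\tilde g&=(\theta-\theta^\circ)\cdot g+(g-g^\circ)\cdot\epsilon\\&\ge L_{\mathcal B}(\theta)-L_{\mathcal B}(\theta^\circ)+\rho|g|-\Lambda\rho|g^\circ|.\end{aligned}$$
Moreover, $|\tilde g|^2\le4L_{\mathcal B}(\theta)+2\Lambda^2\rho^2$. Expanding $|\theta_{k+1}-\theta^\circ|^2$ and summing yields
$$\begin{aligned}2\sum_{k<n}\eta_k\mathbb E(L+\rho S)(\theta_k)\le{}&|\theta_0-\theta^\circ|^2+2t_n(L+\Lambda\rho S)(\theta^\circ)\\&+\sum_{k<n}\eta_k^2\big(4\mathbb EL(\theta_k)+2\Lambda^2\rho^2\big).\end{aligned}$$
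Since $\eta_k\le1/4$, this first shows that $\sum_{k<n}\eta_k\mathbb EL(\theta_k)=O(t_n)$. Since $\eta_k\to0$, the last sum is then $o(t_n)$. Hence
$${\rm Av}[L+\rho S]\le L(\theta^\circ)+\Lambda\rho S(\theta^\circ). \tag{16}$$

If $m\pi\ge1$, let $\theta^\circ$ minimize $L$. Its per-example gradients are centered and $L(\theta^\circ)\le L(0)=\pi/2$, so $S(\theta^\circ)\le\sqrt{\pi/m}=\nu$. Eq. 16 gives ${\rm Av}[S]\le\Lambda\nu$.

If $m\pi<1$, take $\theta^\circ=0$, for which $S(0)\le\pi=\nu$. Using $L\ge q/2\ge\psi(q)/2$ and Eq. 14,
$$\Big(\frac12+\frac{\rho}{3\sqrt2}\Big){\rm Av}[\psi(q)]\le\Big(\frac12+\Lambda\rho\Big)\nu.$$

In both cases ${\rm Av}[\psi(q)]\le3\sqrt2\Lambda\nu\le6\Lambda\psi(\pi)$. Eq. 15 proves (a).

**Part (b).** Monotonicity of the batch gradient gives
$$\rho|g|\le\epsilon\cdot g\le\epsilon\cdot\tilde g\le\Lambda\rho|\tilde g|.$$
Let $\tilde p_i$ be the scores at $\theta+\epsilon$. Since $t\,((1+e^{-t})^{-1}-y)\ge-1$ for all real $t$, we have $\theta\cdot\tilde g\ge-1-\Lambda\rho$. Together with $|\tilde g|\le1$, this gives the deterministic bound $|\theta_n|^2=O(t_n)$.

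Choose $\vartheta$ with $f_\vartheta\equiv1$. Then
$$\sum_{k<n}\frac{\eta_k}m\sum_i(\tilde p_{k,i}-y_{k,i})=\vartheta\cdot(\theta_0-\theta_n)=o(t_n).$$
Let $M=m^{-1}\sum_i|\tilde p_i-y_i|$. Since $|\tilde p_i-y_i|\le\tilde p_i+y_i$, we get ${\rm Av}[M]\le2\pi$. Also,
$$|\tilde g|\le\min\Big\{M,\sqrt{\|G\|_{\rm op}M/m}\Big\}.$$
By Cauchy–Schwarz,
$${\rm Av}[S]\le\Lambda\min\Big\{2\pi,\sqrt{2\pi\,\mathbb E\|G\|_{\rm op}/m}\Big\}\le2\Lambda\sqrt\kappa\,\nu.$$
The last step uses $\kappa\ge1$ when $m\pi<1$, and factors out $\sqrt{\pi/m}$ otherwise. Thus ${\rm Av}[\psi(q)]\le12\Lambda\sqrt\kappa\,\psi(\pi)$, and Eq. 15 proves (b). ∎

### A.6 Proof of Theorem 5

For arbitrary $\theta$, put $a=r/\|r\|$ and $b'=(w/\mu(r)-1)a$. By Eq. 7, their $L^4$ norms are at most $C$. Let $\xi$ be the distance between the Gram matrix of $(Ta,Tb')$ and ${\rm diag}(1,\chi(r)^2)$. Eq. 9 gives $\mathbb E\xi^2\le C\delta^2$.

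We have $m|g|=\sqrt m\,\|r\||Ta|$, and $g_{\rm tgt}$ is a positive multiple of $T(a+b')$. If $\xi\le c$, the denominator in Eq. 4 is positive, and the cap is inactive by Eq. 2. In that case,
$$\tau u=\frac{|Ta|\,T(a+b')}{Ta\cdot T(a+b')}-\frac{Ta}{|Ta|},$$
which is within $C\xi$ of $Tb'$. Hence
$$\big|m^{-1/2}\epsilon_{\rm cal}-T\big(\varrho a+(\varrho+\|r\|)b'\big)\big|\le C(\varrho+\|r\|)\xi.$$
This also holds for $\xi>c$, because both terms on the left have norm at most $C(\varrho+\|r\|)\sqrt{1+\xi}$.

The calibration is chosen so that
$$r+\varrho a+(\varrho+\|r\|)b'=\Big(1+\frac{\varrho}{\|r\|}\Big)\frac{wr}{\mu(r)}.$$
Let $h=f_\theta-f_{\rm tgt}$, so that $\langle h,wr\rangle=\langle h,wh\rangle$. Eqs. 8 and 10 give
$$\mathbb E[(\theta-\theta_{\rm tgt})\cdot\tilde g]\ge\Big(1+\frac{\varrho}{\|r\|}\Big)\big(K^{-2}\|h\|^2-C\delta\|r\|\|h\|\big).$$
Since $\|r\|\le\sqrt K+\|h\|$ and $\delta\le c$, the right side is at least $c\|h\|^2$ whenever $\|h\|\ge C\delta$.

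Thus Eq. 13 holds on the whole parameter space. Moreover, $\mathbb E|\tilde g|^2\le Cm(\varrho+\|r\|)^2\le B(1+U)$, where $B$ depends only on $K,m,\rho$. Robbins–Siegmund gives $U_k\to0$ almost surely. ∎

### A.7 Proofs of Corollaries 6 and 7

If $\Gamma<3+2\sqrt2$, Eq. 2 gives $\chi_*<1$, and (S) holds because $\Gamma<9$. If the classes are equally hard, weighting by $|r_*|^2$ leaves the class prior unchanged. Then $\mu=1$ and $\chi_*^2=\mathbb E(w-1)^2$. For two classes and a uniform target, this equals $(\gamma-1)^2/(4\gamma)$. Theorem 3, with $K$ large enough, proves Corollary 6.

For Corollary 7, let $t=W/\gamma$ and $H_1=\mathbb E[\varphi_0\varphi_0^\top\mid y=1]$. The weighted minimizer is
$$f_t=t\,\bar\varphi^\top(H_0+tH_1)^{-1}\varphi_0.$$
It is nonzero and distinct for distinct $t>0$, since a common solution of two normal equations would lie in $\ker H_0$. Its minority residual is also nonzero, because otherwise the normal equation would force $f_t=0$. Hence
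$$D_t=\frac{\mathbb E[f_t^2\mid y=0]}{t^2\,\mathbb E[(f_t-1)^2\mid y=1]}$$
extends to a positive continuous function on $[0,1]$, with $D_0=D$.

The ratio of majority to minority squared-residual mass is $\gamma t^2D_t$. Substituting into the definition of $\chi$ gives
$$\chi_*=\frac{W-1}{\sqrt\gamma}\cdot\frac{\sqrt{D_t}}{1+tD_t}.$$
The second factor is bounded below on $[0,1]$, so $\chi_*>\lambda$ once $W$ exceeds a large constant times $\sqrt\gamma$. On the remaining range, $t\to0$ uniformly and $\chi_*=W\sqrt{D/\gamma}+o(1)$. Theorem 3, applied at each fixed $\gamma$ and $W$, gives both claims. ∎

## B Limitations and Discussion

**Models and sampling.** We study the local optimizer, with independent batches, decreasing step sizes and models linear in their parameters. Feature learning and heterogeneous multi-step federation are not covered, and we report no experiments. Assumption 1 excludes interpolation. The exact threshold and the calibrated rule are proved for the squared loss. For the logistic loss, we prove only the barrier.

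**Scope of the threshold.** Theorem 3(a) is local, and its radius depends on the residual at the target. Theorem 5 has neither restriction. The boundary $\chi_*=\lambda$, and stability for multiclass weights that violate (S), remain open.
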